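# Minimax Limits of Pairwise-Refresh and All-Refresh Covariance Estimation When Trading Reacts to Microstructure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Refresh-time synchronization keeps the last trade of each asset in every refresh interval. We determine what this costs when trading times may react to past microstructure noise. There are $p\ge3$ driftless prices with bounded volatilities, each traded at a frequency of order $n$ with Gaussian noise of known level $\eta\in[n^{-1/50},1]$. Volatilities, trading times and noise are independent of the driving Brownian motion. For the largest off-diagonal error in the integrated covariance matrix, the minimax rate is $\min\{1,\eta\sqrt{\log p}/(\log n)^{3/2}\}$ from pairwise-refresh data and $\min\{1,(\eta^2\log p)^{1/3}\}$ from all-refresh data. For fixed $\eta$, the first scheme therefore permits uniformly consistent estimation exactly when $\log p=o(\log^3n)$, and the second fails with three assets. The lower bounds hold in markets that meet the conditions listed by Fan, Li and Yu (2010) for their $n^{-1/6}$ concentration inequality, even if each trade is kept with probability at least 0.99. Bilinear estimators cannot attain the pairwise rate in mean square. We attain it with local maxima taken at many scales. Keeping the first trade in place of the last restores the rate $\eta^{1/2}n^{-1/4}\sqrt{\log p}$.

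## 1 Introduction

Portfolio selection in the sense of Markowitz (1952) requires a covariance matrix. Under a gross-exposure constraint, the loss from estimating that matrix is controlled by the largest entrywise error (Fan, Zhang and Yu, 2012). Fan, Li and Yu (2010) used this fact to select vast portfolios from noisy and asynchronous high-frequency prices. They synchronized either all assets together ("all-refresh") or two at a time ("pairwise-refresh"). For both schemes they obtained an error of order $\sqrt{\log p}/n^{1/6}$, where $n$ counts refresh times, so their theory separates the schemes only through sample size.

Later work sharpened the rate and suggested that synchronization is harmless. Refresh times were used for realized kernels by Barndorff-Nielsen et al. (2011), and previous ticks for the two-scale estimator by Zhang (2011). Aït-Sahalia, Fan and Xiu (2010) and Christensen, Kinnebrock and Podolskij (2010) reached the rate $n^{-1/4}$, which is optimal (Gloter and Jacod, 2001). Tao, Wang and Zhou (2013) obtained $n^{-1/4}\sqrt{\log p}$ for synchronous data in high dimension, with matching lower bounds over sparse classes. Bibinger et al. (2014) showed that regular exogenous asynchronicity is asymptotically negligible next to noise. Price-dependent trading times were treated by Li et al. (2014) and Potiron and Mykland (2017). The work closest to ours is Koike (2016), who proved an $n^{-1/4}$ central limit theorem for refresh times with next ticks under price-dependent sampling. In that model the noise is drawn after the trading times are fixed, so trading cannot respond to it.

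Such a response is natural, since a trade away from the efficient price may provoke another trade. The conditions listed by Fan, Li and Yu (2010) do not exclude it. They require the times to be independent of the latent prices, and the noise to be i.i.d. and independent of the latent prices. Independence between times and noise enters tacitly, when the proof conditions on the times. We do not question the theorem under that additional assumption. We ask how well any estimator can do without it.

The answer depends on the scheme. Under the assumptions summarized in the abstract and stated in Section A.1, the expected maximal off-diagonal error has the following order, capped at one.

| Data | Error | What is proved |
|---|---|---|
| All-refresh, last trade kept | $(\eta^2\log p)^{1/3}$ | matching bounds |
| Pairwise-refresh, last trade kept | $\eta\sqrt{\log p}\,/(\log n)^{3/2}$ | matching bounds |
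| Either scheme, first trade kept | $\eta^{1/2}n^{-1/4}\sqrt{\log p}$ | upper bound |

The last row shows that the raw data are informative and that synchronization causes the loss. We know of no earlier minimax separation between the two schemes.

Several ingredients have precedents. The lower bounds use rejection sampling to shift the retained noise invisibly, as in lower bounds for data missing not at random (Ma et al., 2024). The pairwise estimator combines contrasts of local maxima, familiar from morphological wavelets (Heijmans and Goutsias, 2000), through an M-estimator of location (Huber, 1964). The exponent $3/2$ parallels the small-ball theorem of Talagrand (1994) for the Brownian sheet, where the supremum norm gives a third power of the logarithm and the $L_2$ norm only a second. Our proofs do not use that theorem.

Section 2 describes the model and the synchronized data. Section 3 gives the lower bounds, the estimators and the consequences for portfolios, and Section 4 concludes. The appendix contains the conditions and all proofs.

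## 2 Portfolio Selection When Trading Reacts to Noise

### 2.1 Problem setup

The latent log-prices of $p$ assets and their integrated covariance matrix are
$$
X_t=\int_0^t\sigma_u\,dW_u,\qquad S_t=\sigma_t\sigma_t^T,\qquad \Sigma=\int_0^1S_t\,dt,
$$
with $S_t^{aa}\le1$. The $k$th trade of asset $a$ occurs at time $\tau_k^a$, at the price $X^a_{\tau_k^a}+\epsilon_k^a$. Given the past, $\epsilon_k^a$ is $N(0,\eta^2)$. Trading times may depend on earlier noise, but they are independent of $W$. Over a time span $1/n$, each asset trades at least once, and on average a bounded number of times. Conditions 1–3 in Section A.1 make this precise. We write $\mathcal P=\mathcal P(n,p,\eta)$ for the class of models that satisfy them.

Throughout, $n,p\ge2$. The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ means equality up to such constants.

Let $R(w)=w^T\Sigma w$. Let $w_{opt}$ minimize $R$ subject to $w^T\mathbf 1=1$ and $\|w\|_1\le c$, and let $\hat w$ solve the same problem for an estimate $\hat\Sigma$. Since $|w^T(\hat\Sigma-\Sigma)w|\le c^2|\hat\Sigma-\Sigma|_\infty$ on the constraint set,
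$$
R(\hat w)-R(w_{opt})\le2c^2|\hat\Sigma-\Sigma|_\infty ,\tag{1}
$$
where $|\cdot|_\infty$ is the largest absolute entry (Fan, Zhang and Yu, 2012). Diagonal entries need no synchronization, so our loss is
$$
|\hat\Sigma-\Sigma|_{\rm off}=\max_{a\ne b}|\hat\Sigma_{ab}-\Sigma_{ab}|.
$$

### 2.2 What the two schemes retain

The refresh times of a group of assets start from $v_0=0$, and $v_i$ is the first time by which every member has traded strictly after $v_{i-1}$. The *record* of the group lists, for each $v_i\le1$, the time and price of each member's last trade in $(v_{i-1},v_i]$.

The all-refresh data are the record of the group of all $p$ assets. The pairwise-refresh data are the records of all pairs of distinct assets, taken together. Define $\mathcal M_{\rm all}$ and $\mathcal M_{\rm pair}$ as
$$
\inf_{\hat\Sigma}\ \sup_{\mathcal P}\ E|\hat\Sigma-\Sigma|_{\rm off},
$$
with the infimum over all estimators based on the respective data.

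Whether a trade is the last in its interval is settled after its noise has been drawn. Suppose that an asset trades once, and then once more if the first noise was negative. Both noises are centered, but the retained one has mean $\eta/\sqrt{2\pi}$.

A trade made at the refresh time itself escapes this selection. We call it *fresh*. In a pair, at least one of the two retained prices is always fresh. With a third asset in the group, neither need be.

## 3 Estimation of the Covariance Matrix from Synchronized Data

### 3.1 Lower bounds

Call a model in $\mathcal P$ *$\kappa$-regular* if it has the following properties:

- $S_t$ is a constant matrix with eigenvalues in $[1/4,2]$.
- The whole array $(\epsilon_k^a)$ is i.i.d. $N(0,\eta^2)$.
- Times and noise are jointly independent of $X$.
- The scheme in question has refresh times $v_i=i/n$ and discards each trade with probability at most $\kappa$.

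**Theorem 1.** *Let $\eta>0$ and $0<\kappa\le1/2$.*

*(a) There is a finite family of $\kappa$-regular models, all with the same joint law of times and noise, such that every estimator based on pairwise-refresh data satisfies, in one of these models,*
$$
P\Big\{|\hat\Sigma-\Sigma|_{\rm off}\ge C^{-1}\min\Big(1,\frac{\kappa\eta\sqrt{\log p}}{(\log n)^{3/2}}\Big)\Big\}\ge\frac13 .
$$

*(b) If $p\ge3$, there is a finite family of $\kappa$-regular models such that every estimator based on all-refresh data satisfies, in one of these models,*
$$
P\Big\{|\hat\Sigma-\Sigma|_{\rm off}\ge C^{-1}\min\big(1,(\kappa^2\eta^2\log p)^{1/3}\big)\Big\}\ge\frac13 .
$$

These models satisfy the noise assumption and Conditions 1–3 and 5 of Fan, Li and Yu (2010), whose Condition 4 concerns only tuning. Hence those conditions alone yield no polynomial rate for any estimator based on either scheme. In part (a), even full knowledge of the trading mechanism does not help.

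Two-scale, kernel and pre-averaging estimators are bilinear in the two price series when their tuning does not depend on the prices. They face a stronger limit.

**Theorem 2.** *Let $p=2$, $\eta>0$ and $0<\kappa\le1/2$. Suppose that $\hat\Sigma_{12}$ is affine in the retained prices of asset 1, with coefficients that may depend on the rest of the record. Then, in some $\kappa$-regular model,*
$$
\{E(\hat\Sigma_{12}-\Sigma_{12})^2\}^{1/2}\ge C^{-1}\min(1,\kappa\eta/\log n).
$$

### 3.2 A pairwise-refresh estimator

Suppose for the moment that one price is known on a grid, while the other is known up to an arbitrary bounded disturbance. Realized covariance multiplies their increments. We replace each disturbed increment by a statistic that responds to it with slope exactly one, and that is small on average for *every* bounded sequence.

Let $J=5^L$, $z=(z_0,\dots,z_J)$ and $t\in\{1,\dots,J\}$. Cut $\{1,\dots,J\}$ into five equal consecutive parts $I_0,\dots,I_4$, pass to the part containing $t$, and repeat, for $L$ levels in all. At level $s$, let $k_s\in\{0,\dots,4\}$ label the part containing $t$, and put
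$$
D_s=2\max_{I_2}z-\max_{I_0}z-\max_{I_4}z,\qquad \gamma_s=1\{k_s=1\}-1\{k_s=3\}.
$$
With $A=4\eta$ and $\lambda=80A/L$, define $\psi_t(z)$ as the unique root $v$ of
$$
F(v)=\sum_{s:\,\gamma_s\ne0}\tanh\Big(\frac{\gamma_sD_s-v}{\lambda}\Big)=0.\tag{2}
$$
If every $\gamma_s$ is zero, put $\psi_t(z)=z_t-z_{t-1}$.

Now fix a pair $(a,b)$. Let $J=5^L$ be the largest power of five not exceeding $n^{1/16}$, and let $N=\lceil\sqrt n\,\rceil$. Put $u_j=j/(J^3+1)$ for $0\le j\le J^3$, and $i(u)=\min\{i:v_i\ge u\}$. If $L=0$, use the estimate zero. Otherwise proceed in three steps.

*Local prices.* For each $j$, take the $N$ refresh times with indices $i(u_j)+1,\dots,i(u_j)+N$. At least one asset is fresh at $N/2$ or more of them. Call it the *leader* at $j$, choosing $a$ if both qualify. Let $y_j=(y_j^a,y_j^b)$ consist of the average of the leader's fresh prices and the average of the other asset's $N$ retained prices.

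*Partition.* Call $j$ a *switch* if the leaders at $j$ and $j+1$ differ. At a switch, the leader's coordinate of $y_j$ and the leader's coordinate of $y_{j+1}$ together give a vector $\tilde X_j\in\mathbb R^2$. Split $\{0,\dots,J^3-1\}$ into $J$ consecutive sets of $J^2$ indices. In each set that contains a switch, the first and last switches $j\le j'$ bound a *mixed interval* $[j,j']$.

The rest of $[0,J^3]$ consists of at most $J+1$ stretches with no switch in their interiors. Drop the first grid step of each stretch and cut the remainder into *blocks* of $J$ steps, dropping any incomplete block. All $J+1$ points of a block have the same leader.

*Summation.* For a block $B$, let $y^{B,\rm lead}$ and $y^{B,\rm other}$ be its two price sequences, indexed by $0,\dots,J$. Define $\hat\Sigma^{\rm pair}_{ab}$ by truncating the following sum to $[-1,1]$:
$$
\sum_{[j,j']\ \rm mixed}(\tilde X^a_{j'}-\tilde X^a_j)(\tilde X^b_{j'}-\tilde X^b_j)
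+\sum_B\sum_{t=1}^J\psi_t(y^{B,\rm other})\,(y_t^{B,\rm lead}-y_{t-1}^{B,\rm lead}).\tag{3}
$$

### 3.3 Concentration inequality and other upper bounds

**Theorem 3.** *Under Conditions 1–3 with $n^{-1/50}\le\eta\le1$, for all $a\ne b$ and $x\ge0$,*
$$
P\Big\{\eta^{-1}(\log n)^{3/2}\,|\hat\Sigma^{\rm pair}_{ab}-\Sigma_{ab}|>x\Big\}\le C\exp(-x^2/C).
$$

The other two rows of the table are attained by familiar estimators. Both are truncated entrywise to $[-1,1]$, and are set to zero if they call for more observations than are available.

For all-refresh data, take $m=\lceil\eta^{-4/3}(\log p)^{1/3}\rceil$. Let $\hat\Sigma^{\rm all}$ be the realized covariance of the retained price vectors with indices $i(j/(m+1))+1$, $0\le j\le m$. This is sparse sampling, as in Zhang, Mykland and Aït-Sahalia (2005) and Bandi and Russell (2008).

Next suppose that the *first* trade in each refresh interval is kept, as in Koike (2016). Take $m=\lceil\sqrt n/\eta\rceil$. For $1\le l\le m$, let $Z_l$ be the average of these prices over the $\lfloor n/m\rfloor-1$ refresh indices that follow $i((l-1)/m)$. Set
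$$
\hat\Sigma^{\rm first}_{ab}=\sum_{2\le l,l'\le m,\ |l-l'|\le1}(Z_l^a-Z_{l-1}^a)(Z_{l'}^b-Z_{l'-1}^b).\tag{4}
$$
Each entry may use the refresh times of any group containing $a$ and $b$. Formula (4) applies the correction of Zhou (1996) to block averages; compare Mykland, Zhang and Chen (2019).

**Theorem 4.** *Under Conditions 1–3 with $n^{-1/50}\le\eta\le1$,*
$$
\text{(a)}\ \ E|\hat\Sigma^{\rm all}-\Sigma|_\infty\le C(\eta^2\log p)^{1/3},\qquad
\text{(b)}\ \ E|\hat\Sigma^{\rm first}-\Sigma|_\infty\le C\eta^{1/2}n^{-1/4}\sqrt{\log p}.
$$

### 3.4 Error rates and portfolio risk under the two schemes

The sub-Gaussian tail in Theorem 3 costs a factor $C\sqrt{\log p}$ when we maximize over pairs. The zero estimator has error at most one. Theorem 1 with $\kappa=1/2$ and Theorem 4(a) now give the minimax rates.

**Corollary 1.** *For $p\ge3$ and $n^{-1/50}\le\eta\le1$,*
$$
\mathcal M_{\rm pair}\asymp\min\Big\{1,\frac{\eta\sqrt{\log p}}{(\log n)^{3/2}}\Big\},\qquad
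\mathcal M_{\rm all}\asymp\min\big\{1,(\eta^2\log p)^{1/3}\big\}.
$$

In the worst case, therefore, no noise correction applied to all-refresh data improves on sparse sampling by more than a constant factor.

The separation carries over to portfolios. Complete $\hat\Sigma^{\rm pair}$ with diagonal entries (4), each computed from the trades of the single asset concerned.

**Corollary 2.** *Let $n^{-1/50}\le\eta\le1$ and $c\ge1$. Throughout $\mathcal P$, the portfolio $\hat w$ computed from $\hat\Sigma^{\rm pair}$ satisfies*
$$
E\{R(\hat w)-R(w_{opt})\}\le Cc^2\eta\sqrt{\log p}\,/(\log n)^{3/2}.
$$
*For $p=3$, every feasible portfolio $\tilde w$ computed from all-refresh data satisfies $R(\tilde w)-R(w_{opt})\ge\eta^{4/3}/C$ with probability at least $1/3$ in some model of $\mathcal P$.*

## 4 Conclusion

When trading reacts to noise, the two schemes differ in more than sample size. Pairwise refreshing always leaves one price of the pair free of selection. Under our conditions, and for fixed $\eta$ and $p$, this is worth exactly the rate $(\log n)^{-3/2}$. All-refreshing gives no such guarantee, and consistency is lost. Keeping first trades avoids both losses.

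These are worst-case results. The constants in Theorem 3 are large, and estimator (3) serves to identify the rate. The upper bounds assume comparable trading frequencies and exclude leverage effects. We have not measured how strongly trading reacts to noise in actual markets.

## A Appendix: Conditions and Proofs

### A.1 Conditions

There is a filtration $(\mathcal G_t)_{t\ge0}$ with the following properties.

**Condition 1.** The Brownian motion $W$ is independent of $\mathcal G_\infty$. The process $\sigma$ is $\mathcal G_0$-measurable, and $S_t^{aa}\le1$ for all $a$ and $t$.

**Condition 2.** The times $0<\tau_1^a<\tau_2^a<\cdots$ are stopping times that tend to infinity. The noise $\epsilon_k^a$ is $\mathcal G_{\tau_k^a}$-measurable, and is $N(0,\eta^2)$ given $\mathcal G_{\tau_k^a-}$. Also $\{\tau_l^b=\tau_k^a\}\in\mathcal G_{\tau_k^a-}$ for all $a,b,k,l$.

**Condition 3.** With $\tau_0^a=0$, for all $a$ and $k\ge1$,
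$$
\tau_k^a-\tau_{k-1}^a\le1/n,\qquad E\big[\#\{l:\tau_k^a\le\tau_l^a\le\tau_k^a+1/n\}\,\big|\,\mathcal G_{\tau_k^a}\big]\le5 .
$$

The last part of Condition 2 says that a trade cannot react to the noise of a simultaneous trade.

Given $\mathcal G_\infty$, the process $X$ is Gaussian with independent increments, and its oscillation over a fixed interval of length $r$ has sub-Gaussian norm at most $C\sqrt r$ in each coordinate. We also use two standard facts (Vershynin, 2018, Sections 2.7–2.8). The sub-exponential norm of a product is at most the product of the sub-Gaussian norms. By Bernstein's inequality, a sum of independent variables with sub-exponential norms $b_i$ is within $C\{(x\sum b_i^2)^{1/2}+x\max b_i\}$ of its mean with probability at least $1-2e^{-x}$.

### A.2 Lemmas

Lemma 1 controls the retained noise. Lemma 2 is the deterministic core of Theorem 3. Lemma 3 builds the trading mechanism for the lower bounds.

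**Lemma 1.** *Let $(v_i)$ be the refresh times of a group containing asset $a$. Let $\zeta_i'$ and $\zeta_i$ be the noises of the first and last trades of $a$ in $(v_{i-1},v_i]$, and let $\chi_i$ indicate that $a$ trades at $v_i$. Then $v_i-v_{i-1}\le1/n$. Writing $E_{i-1}$ for expectation given $\mathcal G_{v_{i-1}}$, for all real $q$,*
$$
E_{i-1}e^{q\zeta_i'}\le e^{q^2\eta^2/2},\qquad E_{i-1}e^{q\chi_i\zeta_i}\le e^{q^2\eta^2/2},\qquad E_{i-1}e^{\zeta_i^2/(4\eta^2)}\le8 .
$$
*The same holds with $i$ replaced by $i(u)+i$, for fixed $u$ and $i\ge1$.*

**Proof.** The $v_i$ are stopping times, and Condition 3 bounds their gaps. Recall that for stopping times $\rho,\tau$ and $G\in\mathcal G_\rho$, we have $G\cap\{\rho<\tau\}\in\mathcal G_{\tau-}$. Fix $G\in\mathcal G_{v_{i-1}}$ and write $\tau_k=\tau_k^a$. Then
$$
G_k=G\cap\{v_{i-1}<\tau_k\le v_i\}\in\mathcal G_{\tau_k-}.
$$
The events $G_k\cap\{\tau_{k-1}\le v_{i-1}\}$ also lie in $\mathcal G_{\tau_k-}$. They partition $G$, and $\zeta_i'=\epsilon_k^a$ on the $k$th of them. This proves the first bound.

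On $G_k$, we have $\tau_k=v_i$ exactly when every member of the group either trades at $\tau_k$ or makes its first trade after $v_{i-1}$ strictly before $\tau_k$. By Condition 2, $G_k\cap\{\tau_k=v_i\}\in\mathcal G_{\tau_k-}$. These events partition $G\cap\{\chi_i=1\}$, which proves the second bound.

Finally,
$$
E\big[1_Ge^{\zeta_i^2/(4\eta^2)}\big]\le\sum_kE\big[1_{G_k}e^{(\epsilon_k^a)^2/(4\eta^2)}\big]=\sqrt2\sum_kP(G_k)\le5\sqrt2\,P(G),
$$
by Condition 3 applied at the first trade after $v_{i-1}$. For the last assertion, decompose according to the events $\{i(u)=j\}\in\mathcal G_{v_j}$. ∎

**Lemma 2.** *For every $L\ge1$, the maps $\psi_t$ have the following properties.*

*(i) $\psi_t(0)=0$, and adding a constant to $z$ leaves $\psi_t(z)$ unchanged. Adding $r$ to each of $z_t,\dots,z_J$ adds $r$ to $\psi_t(z)$.*

*(ii) $|\psi_t(z)-\psi_t(z')|\le4\|z-z'\|_\infty$.*

*(iii) If $\|z\|_\infty\le A$, then $J^{-1}\sum_{t=1}^J\psi_t(z)^2\le CA^2/L^3$.*

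**Proof.** Each $D_s$ vanishes at $z=0$ and is invariant under constants. Add $r$ to $z_t,\dots,z_J$. If $k_s=1$, the maxima over $I_2$ and $I_4$ move by $r$ and that over $I_0$ stays fixed, so $D_s$ moves by $r$. If $k_s=3$, only the maximum over $I_4$ moves among the three, so $D_s$ moves by $-r$. Thus every $\gamma_sD_s$ in (2) moves by $r$, and so does the root.

For (ii), each $D_s$ is 4-Lipschitz in $z$. The root is monotone in the values $\gamma_sD_s$ and commutes with a common shift of them, so it is also 4-Lipschitz. Both (i) and (ii) are clear when $\psi_t=z_t-z_{t-1}$.

For (iii), draw $t$ uniformly. The labels $k_1,\dots,k_L$ are then independent and uniform, and $D_s$ is determined by $k_1,\dots,k_{s-1}$. Let $\mu_s$ be the maximum of $z$ over the part chosen at level $s$, and let $\mu_0=\max_{1\le j\le J}z_j$. The sequence $(\mu_s)$ is nonincreasing, with total decrease at most $2A$.

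At level $s$, put $g_k=\mu_{s-1}-\max_{I_k}z\ge0$. Then
$$
D_s=g_0+g_4-2g_2,\qquad \mu_{s-1}-\mu_s=g_{k_s}.
$$
Define a target label $k_s^*$ from $k_1,\dots,k_{s-1}$ as follows. If $|D_s|>\lambda$, some $g_k$ exceeds $\lambda/2$, and $k_s^*$ is the first such $k$. Otherwise $k_s^*=1$.

The number of hits $k_s=k_s^*$ is binomial with parameters $L$ and $1/5$. By Hoeffding's inequality it is at least $L/10$, except with probability at most $e^{-L/50}$. A hit with $|D_s|>\lambda$ lowers $\mu$ by more than $\lambda/2$, so there are at most $4A/\lambda=L/20$ such hits. Outside the exceptional event, at least $L/20$ levels therefore have $\gamma_s=1$ and $|D_s|\le\lambda$. Since $\tanh'\ge1/15$ on $[-2,2]$,
$$
-F'(v)\ge\frac{L}{300\lambda}\qquad\text{for }|v|\le\lambda.\tag{5}
$$

Next, $F(0)=\sum_s\gamma_s\tanh(D_s/\lambda)$ is a sum of martingale differences bounded by one. Hence $EF(0)^2\le L$, and Azuma's inequality gives $P\{|F(0)|>L/300\}\le2e^{-L/C}$. When (5) holds and $|F(0)|\le L/300$, the root satisfies $|\psi_t|\le300\lambda|F(0)|/L$. In every case $|\psi_t|\le4A$, by (i) and (ii). Therefore
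$$
E\psi_t^2\le300^2\lambda^2/L+48A^2e^{-L/C}\le CA^2/L^3.\qquad∎
$$

For the next lemma, fix $0<\kappa\le1/2$ and a nonempty proper subset $\mathcal A$ of the assets. Put
$$
K=\lceil\log_2(100n|\mathcal A|)\rceil,\qquad n'=n(K+1),\qquad t_{ik}=\frac{i-1}n+\frac k{n'},
$$
and let $\mathbb T=\{1/n',2/n',\dots,1\}$. With $\phi$ the standard normal density, define $b_0>0$ by $\int\phi(|z|+b_0)\,dz=1-\kappa$. Then $\kappa=\int_{-b_0}^{b_0}\phi\le b_0$.

For $g:\mathbb T\to\mathbb R^p$, define a random record $\mathcal K(g)$ by independent draws for each asset $a$ and each $i\le n$:

- If $a\notin\mathcal A$, report the time $i/n$ and the price $g^a(i/n)+N(0,\eta^2)$.
- If $a\in\mathcal A$, draw $(k,z)\in\{1,\dots,K\}\times\mathbb R$ with density proportional to $\kappa^{k-1}\phi(|z|+b_0)$. Report the time $t_{ik}$ and the price $g^a(t_{ik})+\eta z$.

**Lemma 3.** *Let $\sigma$ be a constant matrix with $S^{aa}\le1$. Let $h:\mathbb T\to\mathbb R^p$ be random and independent of $W$, with $|h^a|\le\kappa\eta$ for $a\in\mathcal A$ and $h^a=0$ otherwise. There is a model in $\mathcal P$ with an i.i.d. noise array, whose times and noise are independent of $W$ and are constructed without reference to $\sigma$, with the following properties.*

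*(i) Every group not contained in $\mathcal A$ has refresh times $i/n$, and each trade is discarded with probability at most $\kappa$.*

*(ii) There is an event $\Omega_0$, independent of $(X,h)$ and of probability at least 0.99, such that given $\Omega_0$ and $(X,h)$, the times and prices retained at $1/n,\dots,1$ have the law of $\mathcal K(X+h)$.*

**Proof.** Draw the i.i.d. noise array and an array of uniform variables for coin tosses, independently of each other and of $(W,h)$. Put $h=0$ after time 1. Assets outside $\mathcal A$ trade at the times $i/n$.

In the $i$th period, an asset $a\in\mathcal A$ trades at $t_{i1},t_{i2},\dots$ until it stops. After a trade at time $t$ with noise $\epsilon$, put $z=(\epsilon-h^a(t))/\eta$ and toss a coin with success probability
$$
\phi(|z|+b_0)\,/\,\phi(\epsilon/\eta).
$$
This is at most one, because $|\epsilon/\eta|\le|z|+b_0$. The asset stops at the first success, or after $K$ trades.

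Whatever the value of $h$, the probability of a success with $z\in dz$ is $\phi(|z|+b_0)\,dz$. So each toss fails with probability $\kappa$. The probability that the first success comes at trade $k$, with $z\in dz$, is $\kappa^{k-1}\phi(|z|+b_0)\,dz$, independently over assets and periods. The price of that trade is $X^a_{t_{ik}}+h^a(t_{ik})+\eta z$.

Let $\Omega_0$ be the event that every asset in $\mathcal A$ has a success in each of the first $n$ periods. Its complement has probability at most $n|\mathcal A|2^{-K}\le0.01$. This proves (ii). Part (i) follows because the assets in $\mathcal A$ trade strictly inside every period and the others trade at its end.

Let $\mathcal G_t$ be generated by $h$ and by the noises and tosses of all trades up to $t$. Each trade is decided at an earlier grid point and uses a new noise variable, so Conditions 1 and 2 hold. Gaps are at most $1/n$, since every $t_{i1}$ is used. Given $\mathcal G_{\tau_k^a}$, the expected count in Condition 3 is at most $1+2+2$: the current trade, the rest of its period, and the next period. ∎

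### A.3 Proof of Theorem 1

We use Fano's inequality in the following form. If $M$ laws are each within Kullback–Leibler divergence $D$ of a common reference law, any test among them has average success probability at most $(D+\log2)/\log M$. Thus
$$
M\ge\max(4,p),\quad D\le\tfrac18\log p\quad\Longrightarrow\quad\text{average success probability}\le\tfrac58.\tag{6}
$$
The bound persists after the kernel $\mathcal K$ is applied.

**(a)** Take $\mathcal A=\{1\}$, so that Lemma 3 covers all pairs simultaneously. For $\delta\le1/8$, $j\in\{2,\dots,p\}$ and $\theta\in\{\delta/4,\delta/2,3\delta/4,\delta\}$, set
$$
X^1=W^1/\sqrt2+\theta W^j,\qquad X^a=W^a\quad(a\ge2).
$$
These $4(p-1)$ covariance matrices have diagonal entries at most one and eigenvalues in $[3/8,9/8]$. They are $\delta/4$-separated in $|\cdot|_{\rm off}$.

Put $\ell=\lceil\log_2n'\rceil+1\le C\log n$ and $T=2^{\ell-1}/n'\in[1,2)$. Let $\Lambda$ range over the function $t/T$ and the tent functions of height one on the dyadic subintervals of $[0,T]$ of lengths $T,T/2,\dots,T2^{-(\ell-2)}$. These functions form $\ell$ levels, and at any time at most one function from each level is nonzero. Finer tents vanish on $\mathbb T$. By Lévy's construction of Brownian motion,
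$$
W^j=\sum_\Lambda w_\Lambda\Lambda\ \text{ on }\mathbb T,\qquad \sum_\Lambda Ew_\Lambda^2=T\Big(1+\frac{\ell-1}4\Big)\le2\ell .
$$

For $\alpha>0$, let $H=\alpha\sum_\Lambda V_\Lambda\Lambda$, where the $V_\Lambda$ are independent standard normals, independent of $W$. Let $P_{j,\theta}$ be the law of $X+He_1$ on $\mathbb T$, and let $P_0$ be this law at $\theta=0$.

The path $X+He_1$ is a fixed function of $W$ and the coefficients $\alpha V_\Lambda+\theta w_\Lambda$. Given $W$, these coefficients form a Gaussian shift. Hence
$$
KL(P_{j,\theta}\,\|\,P_0)\le\frac{\theta^2}{2\alpha^2}\sum_\Lambda Ew_\Lambda^2\le\frac{\delta^2\ell}{\alpha^2}.
$$
So (6) applies with
$$
\delta=\min\Big\{\frac18,\ \alpha\sqrt{\frac{\log p}{8\ell}}\Big\}.\tag{7}
$$

Choose $\alpha=\kappa\eta/(4\ell)$. Since $\operatorname{Var}H(t)\le\alpha^2\ell$,
$$
P\{\max_{\mathbb T}|H|>\kappa\eta\}\le2n'e^{-8\ell}\le2^\ell e^{-8\ell}<0.01 .
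$$
Apply Lemma 3 with $h^1$ equal to $H$ truncated to $[-\kappa\eta,\kappa\eta]$. The resulting models are $\kappa$-regular and share one law of times and noise. In each of them, the pairwise-refresh data are within total variation 0.02 of $\mathcal K(X+He_1)$.

Any test based on these data thus succeeds with average probability at most $5/8+0.02<2/3$. An estimate with error below $\delta/8$ identifies the model, so in some model the error is at least $\delta/8$ with probability at least $1/3$. By (7), this is the stated bound.

**(b)** Take $\mathcal A=\{1,\dots,p-1\}$ and
$$
\delta=\min\Big\{\frac18,\Big(\frac{\kappa^2\eta^2\log p}{32}\Big)^{1/3}\Big\},\qquad m=\Big\lceil\frac{\delta}{\kappa^2\eta^2}\Big\rceil .
$$
For $j\in\{2,\dots,p-1\}$ and $\theta\in\{\delta/4,\delta/2,3\delta/4,\delta\}$, put $e=(e_1+e_j)/\sqrt2$ and $S=I-\theta ee^T$. These $4(p-2)$ matrices are $\delta/8$-separated in $|\cdot|_{\rm off}$.

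Let $U$ be the concatenation of $m$ independent Brownian bridges on intervals of length $1/m$, each conditioned to stay within $\pm m^{-1/2}$, and take $U$ independent of $W$. Apply Lemma 3 with $h=\sqrt\theta\,Ue$. This is allowed because $\sqrt{\theta/m}\le\kappa\eta$.

We compare $X+h$ with a standard $p$-dimensional Brownian motion. The component orthogonal to $e$ is already standard, and is independent of the component along $e$. The latter is $\sqrt{1-\theta}\,B+\sqrt\theta\,U$, with $B$ a standard Brownian motion. On each of the $m$ intervals, split it into its increment and its bridge. All $2m$ pieces are independent, as they are under the reference law.

An increment is $N(0,(1-\theta)/m)$ in place of $N(0,1/m)$. Its divergence is $\{-\theta-\log(1-\theta)\}/2\le\theta^2$.

For a bridge, rescale to $[0,1]$ and let $\nu$ be the law of the standard bridge $\beta$. The conditioned bridge has $\nu$-density $f=1_G/\nu(G)$, where $G=\{\sup|\beta|\le1\}$ and $\nu(G)\ge1-2\exp(-2)>1/2$. By Mehler's formula and self-adjointness, the $\nu$-density of $\sqrt{1-\theta}\,\beta+\sqrt\theta\,U$ is obtained from $f$ by multiplying its $k$th Wiener chaos by $\theta^{k/2}$ (Nualart, 2006, Section 1.4). Since $f$ is even, its first chaos vanishes. The chi-square divergence from $\nu$ is therefore at most $\theta^2\operatorname{Var}_\nu f\le\theta^2$, and so is the Kullback–Leibler divergence.

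The total divergence is at most
$$
2m\delta^2\le\frac{2\delta^3}{\kappa^2\eta^2}+2\delta^2\le\frac{\log p}{16}+\frac1{32}\le\frac{\log p}8 .
$$
By (6) and Lemma 3, any test based on all-refresh data succeeds with average probability at most $5/8+0.01<2/3$. So in some model the error is at least $\delta/16$ with probability at least $1/3$. ∎

### A.4 Proof of Theorem 2

Use the prices and the functions $\Lambda$ from the proof of Theorem 1(a). Now take $\alpha=\kappa\eta/\sqrt\ell$, and define $\delta$ by (7) with $p=2$.

Choose one of the $\ell$ levels uniformly at random. Let $h^1$ be $\kappa\eta$ times the sum of the functions of that level, with independent random signs. Then $|h^1|\le\kappa\eta$, so Lemma 3 gives $\kappa$-regular models. Moreover, $h^1$ has the same mean and covariance as the Gaussian process $H$.

By Lemma 3(ii), the mean squared error is at least 0.99 times its value under $\mathcal K(X+h)$. Given $X$ and the draws made by $\mathcal K$, the error is affine in $h^1$. Its second moment is therefore unchanged when $H$ replaces $h^1$.

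Under $\mathcal K(X+He_1)$, (6) shows that for some $\theta$ the error is at least $\delta/8$ with probability at least $3/8$. Finally, $\delta\ge C^{-1}\min(1,\kappa\eta/\log n)$. ∎

### A.5 Proof of Theorem 3

Put $r_n=\eta(\log n)^{-3/2}$. It suffices to prove that, for $x\ge1$,
$$
P\{|\hat\Sigma^{\rm pair}_{ab}-\Sigma_{ab}|>Cr_n\sqrt x\}\le Ce^{-x}.\tag{8}
$$
The error never exceeds 2, and $\eta\ge n^{-1/50}$. We may thus assume that $n$ exceeds a universal constant and that $x\le n^{1/20}$. Put $\xi=x+\log n$. Then $\xi\le N$, $\xi\le CJ$ and $L\asymp\log n$.

*Step 1: local prices.* The trades entering $y_j$ lie in $(u_j,u_j+(N+1)/n]\subset[0,1]$. Write
$$
y_j=X_{u_j}+h_j+\omega_j ,
$$
where $h_j$ consists of the noise averages and $\omega_j$ of the averaged latent moves after $u_j$. The leaders, the partition and the $h_j$ are $\mathcal G_\infty$-measurable.

For either asset, Lemma 1 gives the following bounds on sums over the $N$ indices used at $j$:
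$$
P\Big\{\sum\zeta_i^2>16\eta^2N\Big\}\le8^Ne^{-4N}\le e^{-\xi},\qquad
P\Big\{\Big|\sum\chi_i\zeta_i\Big|>\eta\sqrt{2N\xi}\Big\}\le2e^{-\xi}.
$$
The leader has at least $N/2$ fresh prices. By a union bound, outside a $\mathcal G_\infty$-measurable event of probability at most $Ce^{-x}$, for all $j$,
$$
|h_j^{\rm other}|\le A,\qquad |h_j^{\rm lead}|\le Cn^{-1/4}\sqrt\xi .\tag{9}
$$
Gaussian tail bounds, applied to at most $CJ^6\le Cn$ events, show that outside a further event of probability at most $Ce^{-x}$, both coordinates satisfy, for all $j,j'$,
$$
|\omega_j|\le Cn^{-1/4}\sqrt\xi,\qquad |X_{u_j}-X_{u_{j'}}|\le C\sqrt{\xi\,|u_j-u_{j'}|}.\tag{10}
$$

*Step 2: reduction to latent prices.* For a mixed interval $I=[j,j']$, define
$$
Q_I=(X^a_{u_{j'}}-X^a_{u_j})(X^b_{u_{j'}}-X^b_{u_j}).
$$
For a block $B$ with leader $b$, index its grid points by $0,\dots,J$, write $\Delta_t$ for the $t$th increment, and define
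$$
T_B=\sum_{t=1}^J\psi_t(X^a+h^a)\,\Delta_tX^b .
$$
Exchange $a$ and $b$ if the leader is $a$.

Assume (9) and (10). At a switch, each coordinate of $\tilde X_j-X_{u_j}$ is at most $C\sqrt\xi\,J^{-3/2}$ in absolute value. Latent increments over a mixed interval are at most $C\sqrt{\xi/J}$. Each of the at most $J$ mixed terms in (3) therefore differs from $Q_I$ by at most $C\xi/J^2$.

On a block, Lemma 2(i)–(ii) gives
$$
|\psi_t(y^a)|\le C\sqrt\xi,\qquad |\psi_t(y^a)-\psi_t(X^a+h^a)|\le Cn^{-1/4}\sqrt\xi .
$$
Also $|\Delta_ty^b-\Delta_tX^b|\le Cn^{-1/4}\sqrt\xi$ and $|\Delta_tX^b|\le C\sqrt\xi$. Each of the at most $J^3$ block terms thus changes by at most $Cn^{-1/4}\xi\le C\xi/J^4$.

Altogether, (3) is within $C\xi/J$ of $\sum_IQ_I+\sum_BT_B$.

*Step 3: the latent sum.* Condition on $\mathcal G_\infty$ and assume (9). We do not condition on (10). Split $T_B=G_B+Q_B$, where
$$
G_B=\sum_t\psi_t(h^a)\Delta_tX^b,\qquad Q_B=\sum_t\{\psi_t(X^a+h^a)-\psi_t(h^a)\}\Delta_tX^b .
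$$
The sum $\sum_BG_B$ is centered Gaussian. There are at most $J^2$ blocks, and each increment has variance at most $J^{-3}$. By Lemma 2(iii), the variance of the sum is at most
$$
J^2\cdot J^{-3}\cdot CJA^2/L^3\le Cr_n^2 .
$$

By Lemma 2(i), $\psi_t(X^a+h^a)-\Delta_tX^a$ is a function of the increments $\Delta_sX^a$ with $s\ne t$. It is therefore independent of $\Delta_tX^b$, and
$$
E(Q_B\mid\mathcal G_\infty)=\sum_tE(\Delta_tX^a\,\Delta_tX^b\mid\mathcal G_\infty).
$$
The right side is the integral of $S^{ab}$ over the time span of $B$. Likewise, the conditional mean of $Q_I$ is the integral over the span of $I$. Blocks and mixed intervals cover $[0,1]$ except for at most $J(J+1)+1$ grid steps. So these means sum to within $C/J$ of $\Sigma_{ab}$.

By Lemma 2(i)–(ii), in the indexing of the block,
$$
|Q_B|\le4\max_t|X_t^a-X_0^a|\sum_t|\Delta_tX^b| .
$$
The two factors have sub-Gaussian norms at most $CJ^{-1}$ and $CJ^{-1/2}$. Thus each of the at most $J^2$ variables $Q_B$ has sub-exponential norm at most $CJ^{-3/2}$. Each of the at most $J$ variables $Q_I$ has sub-exponential norm at most $C/J$.

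These variables depend on increments over disjoint intervals, so they are conditionally independent. By Bernstein's inequality, their sum is within $C(\sqrt{x/J}+x/J)$ of its mean with probability at least $1-2e^{-x}$.

*Step 4: conclusion.* Truncation cannot increase the error. With probability at least $1-Ce^{-x}$, the error is thus at most $Cr_n\sqrt x+C\sqrt{\xi/J}$. Since
$$
\sqrt{\xi/J}\le Cn^{-1/32}\sqrt{x\log n}\le Cr_n\sqrt x ,
$$
inequality (8) follows. ∎

### A.6 Proof of Theorem 4

The error is at most 2. In both parts we may therefore assume that $n$ is large and that the claimed rate is at most one.

**(a)** Put $\rho=(\eta^2\log p)^{1/3}$. Then $m\asymp\rho/\eta^2=\rho^{-2}\log p$ and $\log p\le m\le Cn^{1/25}$.

The $j$th sampled price is the sum of $X_{j/(m+1)}$, a retained noise, and a latent move over a time of at most $2/n$. For asset $a$, let $\mathbf x^a,\mathbf z^a,\mathbf o^a\in\mathbb R^m$ be the increment vectors of these three parts. We use Lemma 1 for the noise and conditionally independent Gaussians for the other two parts. Exponential moments and $m\ge\log p$ give
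$$
E\max_a\|\mathbf x^a\|_2^2\le C,\qquad E\max_a\|\mathbf z^a\|_2^2\le Cm\eta^2\le C\rho,\qquad E\max_a\|\mathbf o^a\|_2^2\le Cm/n\le C\rho^2 .
$$

Expand the realized covariance into inner products. By the Cauchy–Schwarz inequality, $\langle\mathbf z^a,\mathbf z^b\rangle$ and all terms involving $\mathbf o$ have expected maximum at most $C\rho$. By Bernstein's inequality,
$$
E\max_{a,b}|\langle\mathbf x^a,\mathbf x^b\rangle-\Sigma_{ab}|\le C\sqrt{(\log p)/m}\le C\rho .
$$
Given $\mathcal G_\infty$, the term $\langle\mathbf x^a,\mathbf z^b\rangle$ is centered Gaussian with variance at most $\|\mathbf z^b\|_2^2/m$. Its expected maximum is at most $C\eta\sqrt{\log p}=C\rho^{3/2}\le C\rho$.

**(b)** Here $\log p\le m$. Fix an entry $(a,b)$, and let $\mathcal F_l$ be generated by $\mathcal G_{l/m}$ and $(W_t)_{t\le l/m}$. Put
$$
d_l=X_{l/m}-X_{(l-1)/m},\qquad \alpha_l=Z_l-X_{(l-1)/m},\qquad \beta_l=d_l-\alpha_l .
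$$
These variables are $\mathcal F_l$-measurable.

Their latent parts are conditionally centered Gaussian with variance at most $1/m$. By the first bound of Lemma 1, their noise parts are conditionally centered and sub-Gaussian, with variance proxy $C\eta^2m/n\le C/m$. Hence each coordinate $Y_l$ of $\alpha_l$ or $\beta_l$ satisfies
$$
E(e^{qY_l}\mid\mathcal F_{l-1})\le e^{Cq^2/m}\qquad\text{for all real }q.\tag{11}
$$

Substitute $Z_l-Z_{l-1}=\alpha_l+\beta_{l-1}$ in (4). The products with equal indices sum to
$$
\beta_1^a\beta_1^b+\sum_{l=2}^{m-1}d_l^ad_l^b+\alpha_m^a\alpha_m^b .
$$
By Bernstein's inequality and (11), the expected maximum over entries of its distance from $\Sigma_{ab}$ is at most $C\sqrt{(\log p)/m}$.

The remaining products form a bounded number of sums $\sum_lY_lY'_{l-k}$, where $k\in\{1,2\}$ and both sequences satisfy (11). The Cauchy–Schwarz inequality and iterated conditioning give, for $|q|\le m/C$,
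$$
E\exp\Big(q\sum_lY_lY'_{l-k}\Big)\le\Big\{E\exp\Big(\frac{Cq^2}m\sum_lY_l'^2\Big)\Big\}^{1/2}\le e^{Cq^2/m}.
$$
The expected maximum of these sums over all entries is therefore also at most $C\sqrt{(\log p)/m}$. Since $m\ge\sqrt n/\eta$, the proof is complete. ∎

### A.7 Proof of Corollary 2

The first claim follows from (1), Theorem 3 and Theorem 4(b), because $\eta^{1/2}n^{-1/4}\le C\eta(\log n)^{-3/2}$ in the stated range.

For the second, use the four models in the proof of Theorem 1(b) with $p=3$ and $\kappa=1/2$, so that $\delta\asymp\eta^{2/3}$. The minimum-variance portfolio is
$$
w_{opt}=(1,\,1,\,1-\theta)^T/(3-\theta).
$$
It has no short positions, so it is optimal for every $c\ge1$. Its third coordinate has derivative at least $2/9$ in absolute value with respect to $\theta$, so the four values of that coordinate are $\delta/18$-separated.

The testing bound in Section A.3 shows that, in one of the models, $|\tilde w_3-w_{opt,3}|\ge\delta/36$ with probability at least $1/3$. On that event,
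$$
R(\tilde w)-R(w_{opt})=(\tilde w-w_{opt})^T\Sigma(\tilde w-w_{opt})\ge\tfrac78(\delta/36)^2.\qquad∎
$$
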